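\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Modular Lattices of Local Approximations over Reflexive Antisymmetric Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local upper approximations determined by a binary relation form a complete lattice. For reflexive antisymmetric relations, Mani and Radeleczki proved that this lattice is completely distributive exactly when the relation is transitive. In this paper complete distributivity is weakened to modularity, and all reflexive antisymmetric relations with a modular lattice are determined, on universes of any cardinality. They are the relations whose universe splits into Paley tournaments on one, three or seven points, subject to two blockwise forms of transitivity. The lattice is then a complete subdirect product of two-element chains, diamonds and subspace lattices of the Fano plane, and the subdirect products that occur are characterized up to isomorphism. The earlier theorem is the case in which every block is a single point.
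\end{abstract}

\end{frontmatter}

\section{Introduction}

Relational theories of rough sets start from a \emph{general approximation space} $S=\langle \underline{S},R\rangle$, where $R$ is a binary relation on a nonempty set $\underline{S}$ (also written $S$). The local upper approximation $A^{\triangle}$ of a subset $A$ consists of the points to which some member of $A$ is related. These approximations form a complete lattice $\wp(S)^{\triangle}$, and the laws of this lattice govern the algebraic semantics that can be built on them.

When $R$ is read as \emph{part of}, it is usual to require reflexivity and antisymmetry, while transitivity is disputed \cite{seibt}. Mani and Radeleczki \cite{mr} studied rough sets over such relations. Their analysis of local approximations leads to the following theorem: \emph{if $R$ is reflexive and antisymmetric, then $\wp(S)^{\triangle}$ is completely distributive if and only if $R$ is transitive}. A semantics for nontransitive parthood must therefore rest on a weaker law. The modular law is the first candidate, and it raises the question of how far from transitive $R$ can be when $\wp(S)^{\triangle}$ is modular.

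In this paper that question is answered for all reflexive antisymmetric relations, without finiteness or chain conditions. The lattice is modular if and only if the universe can be partitioned into single points, directed triangles and Paley tournaments on seven points, in such a way that transitivity holds up to replacement of a point by another point of its block (Theorem~\ref{main}). In particular, the only subdirectly irreducible modular lattices of the form $\wp(S)^{\triangle}$, for these relations, are the subspace lattices of $\mathbb{F}_2$, $\mathbb{F}_2^2$ and $\mathbb{F}_2^3$. All the modular lattices that arise are described in Theorem~\ref{rep}, and the theorem of \cite{mr} is recovered in Corollary~\ref{dist}.

Notation and earlier work are recalled in the next section. Paley partitions are introduced in the third section, and examples are given in the fourth. The classification is proved in the fifth section. The representation theorem and other consequences are derived in the sixth, and the last section contains some remarks.

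\section{Some Background}

\subsection{Local Approximations}

The notation follows \cite{mr}; in particular $Rxy$ stands for $(x,y)\in R$. For $x\in S$ and $A\subseteq S$, put
\begin{align*}
[x] &= \{y : Ryx\}, & [x]_i &= \{y : Rxy\},\\
A^{\blacktriangle} &= \bigcup\{[x] : x\in A\}, & A^{\triangle} &= \bigcup\{[x]_i : x\in A\}.
\end{align*}
The sets $[x]$ and $[x]_i$ are the \emph{neighborhood} and the \emph{inverse neighborhood} of $x$. The family
\[L(S)=\wp(S)^{\triangle}=\{A^{\triangle}: A\subseteq S\}\]
is a complete lattice under inclusion. Its joins are unions, while its meets can be smaller than intersections.

The \emph{converse space} is $\langle \underline{S},R^{-1}\rangle$, and its lattice is $\wp(S)^{\blacktriangle}$. With $c$ denoting complementation, the map
\[\delta(A)=A^{c\blacktriangle}=\{x : [x]_i\not\subseteq A\}\]
is a dual isomorphism from $\wp(S)^{\triangle}$ onto $\wp(S)^{\blacktriangle}$. Indeed, both $\delta$ and $B\mapsto B^{c\triangle}$ reverse inclusion, $\delta(A)^{c\triangle}=\bigcup\{[x]_i:[x]_i\subseteq A\}=A$, and the other composite is the identity by symmetry.

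\begin{definition}
A \emph{parthood space} is a general approximation space whose relation is reflexive and antisymmetric. It is \emph{up-directed} if any two inverse neighborhoods intersect, and \emph{total} if $Rxy$ or $Ryx$ holds for all $x,y$.
\end{definition}

Up-directedness is assumed only where this is stated. If $Rxy$ and $x\neq y$, then $x\to y$ is an \emph{arc}, $x$ is a \emph{predecessor} of $y$, and $y$ is a \emph{successor} of $x$. A \emph{$3$-cycle} consists of arcs $x\to y\to z\to x$. Nonempty subsets of $S$ are regarded as spaces with the restricted relation.

\subsection{Context of this Research}

Distributive laws for these lattices are well understood. Criteria in terms of formal contexts are given by Ern\'e \cite{erne} and by Ganter and Wille \cite{gw}, and the theorem of \cite{mr} has antecedents in the work of Zaretskii \cite{zar} and Wolk \cite{wolk} on regular relations. J\"arvinen and Radeleczki \cite{jr24} have since characterized the reflexive relations whose completed lattice of rough sets is spatial and completely distributive, and have studied Kleene and Stone algebras in that setting \cite{jr26}. No novelty is claimed here for the distributive case.

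Finite parthood spaces also appear, under other names, in the representation of extremal lattices by Markowsky \cite{mar}, of semidistributive lattices by Reading, Speyer and Thomas \cite{rst}, and of semidistrim lattices by Defant and Williams \cite{dw}. That a $3$-cycle yields the diamond $M_3$ is noted by Holliday \cite[Example 2.8]{hol}. Tests for modularity of concept lattices, under finiteness assumptions, can be found in \cite{gw}. They do not list the structures that pass the test, and no classification of the modular case for parthood spaces appears to have been given before.

Several known ideas are used below. Tight pairs correspond to the arrow relations of formal concept analysis, and conditions (tr1) and (tr2) express that each block is a compatible subcontext in the sense of \cite{gw}. Lines of join-irreducible elements come from the geometric theory of modular lattices \cite{hpr}. The rank estimate in Proposition~\ref{three} is a standard one for tournament matrices \cite{dc}, and the uniqueness of the seven-point tournament occurring there is classical. Everything needed about these notions is proved in the paper.

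\subsection{Lattice Concepts}

A lattice is \emph{modular} if $a\leq c$ implies $(a\vee b)\wedge c=a\vee(b\wedge c)$. In a modular lattice, the intervals $[a\wedge b,a]$ and $[b,a\vee b]$ are isomorphic \cite{gra}. A \emph{complete subdirect product} of complete lattices is a subset of their product that is closed under all coordinatewise joins and meets, and that projects onto each factor.

The lattice of subspaces of $\mathbb{F}_2^d$ is denoted by $G_d$. Thus $G_1$ is the two-element chain, $G_2$ is $M_3$, and $G_3$ is the sixteen-element lattice of the Fano plane.

For $d\geq 1$, consider the following infinitary form of Huhn's $d$-distributive law \cite{huhn}:
\begin{equation}
\bigwedge_{k\in I}\bigvee_{l\in J_k}a_{kl}=\bigvee_{(F_k)}\ \bigwedge_{k\in I}\bigvee_{l\in F_k}a_{kl}. \tag{CD$_d$}
\end{equation}
Here $(F_k)_{k\in I}$ ranges over all choices of subsets $F_k\subseteq J_k$ with $|F_k|\leq d$. The law (CD$_1$) is complete distributivity.

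The lattice $G_e$ satisfies (CD$_d$) if and only if $e\leq d$. For if $e\leq d$, then every join is attained by at most $d$ of its terms. If $e>d$, then the span of $(1,\dots,1)$ lies below the join of the coordinate axes, but meets the join of any $d$ of them in zero. Being an infinitary identity, (CD$_d$) holds in a complete subdirect product exactly when it holds in all factors.

\section{Parthood Spaces: Basic Results}

Throughout this section $S$ is a parthood space, and lattice operations refer to $L(S)$.

\subsection{Irreducible Elements}

\begin{definition}
For $x\in S$, let
\begin{align*}
j_x&=[x]_i, & m_x&=\bigcup\{j_y : x\notin j_y\},\\
j_x^-&=j_x\wedge m_x, & m_x^+&=j_x\vee m_x.
\end{align*}
The pair $(x,y)$ is \emph{tight}, in symbols $Txy$, if $Rxy$ and $j_x^-\leq m_y$. The notation $x\sim y$ means that $Txy$ or $Tyx$.
\end{definition}

\begin{proposition}\label{irr}
The following hold for all $x,y\in S$ and $A\in L(S)$.
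\begin{description}
\item[a] $A\leq m_x$ if and only if $x\notin A$. In particular, $j_y\leq m_x$ if and only if $\neg Ryx$.
\item[b] The map $x\mapsto j_x$ is injective, and $j_x^-$ is the greatest element strictly below $j_x$.
\item[c] $\delta(m_x)$ and $\delta(j_x)$ are, respectively, the elements $j_x$ and $m_x$ of the converse space.
\item[d] $m_x^+$ is the least element strictly above $m_x$.
\end{description}
\end{proposition}

\begin{proof}
\begin{description}
\item[a] This holds because $A$ is a union of sets $j_y$.
\item[b] If $x\in j_y\subseteq j_x$, then $Ryx$ and, by reflexivity, $Rxy$. So $y=x$. This proves injectivity, and shows that no element strictly below $j_x$ contains $x$. All such elements lie below $j_x^-$ by (a), and $x\notin j_x^-$.
\item[c] By (a), $\delta(m_x)=\{y: j_y\not\leq m_x\}=[x]$. Further, $\delta(j_x)=\bigcup\{[y]: x\notin[y]\}$.
\item[d] Apply (b) to the converse space, and use (c).
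\end{description}
\end{proof}

So the sets $j_x$ are exactly the completely join-irreducible elements of $L(S)$. The relation $T$ is reflexive, and $Txy$ says that $[x]_i$ is minimal among the inverse neighborhoods containing $y$. Proposition~\ref{irr} will often be used without mention.

\subsection{Paley Spaces}

\begin{definition}
For $q\in\{1,3,7\}$, the \emph{Paley space} $P_q$ has universe $\mathbb{Z}_q$, and $Rxy$ holds if and only if $y-x$ is a square in $\mathbb{Z}_q$ (zero included).
\end{definition}

These are total parthood spaces. In $P_3$ one has $[x]_i=x+\{0,1\}$, and in $P_7$ one has $[x]_i=x+\{0,1,2,4\}$. In each $P_q$, every set $[x]$ or $[x]_i$ has $(q+1)/2$ elements, and so contains more than half of the points.

Subsets of a set will be regarded as vectors over $\mathbb{F}_2$, with symmetric difference $\oplus$ as addition.

\begin{proposition}\label{three}
Let $C$ be a total parthood space of any cardinality, and let $V=\{\emptyset\}\cup\{[x]_i:x\in C\}$. Then $V$ is closed under $\oplus$ if and only if $C$ is isomorphic to $P_1$, $P_3$ or $P_7$. In that case $L(C)$ is isomorphic to $G_1$, $G_2$ or $G_3$ respectively, and its atoms are the sets $[x]_i$.
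\end{proposition}

\begin{proof}
In $P_3$ one has $[0]_i\oplus[1]_i=[2]_i$, and in $P_7$ one has $[0]_i\oplus[1]_i=[3]_i$. Every arc is the image of $0\to 1$ under an automorphism $x\mapsto ax+b$ with $a$ a nonzero square. So $V$ is closed under $\oplus$ for these two spaces, and trivially for $P_1$.

Conversely, suppose that $V$ is a vector space. The points of $C$ correspond bijectively to its nonzero vectors.
\begin{itemize}
\item Suppose that $V$ has a subspace of dimension $4$. Let $M$ be the matrix over $\mathbb{F}_2$ of the restriction of $R$ to the corresponding $15$ points. Its rows are restrictions of vectors of that subspace, so $M$ has rank at most $4$, and $M+M^{\mathsf T}$ has rank at most $8$. By totality and antisymmetry, $M+M^{\mathsf T}$ is the sum of the identity matrix and the all-ones matrix, and so has rank at least $14$. This contradiction shows that $d=\dim V\leq 3$, and $|C|=2^d-1$.

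\item For $v\in C$, let $f_v$ be the linear functional on $V$ that takes the value $1$ exactly on the sets containing $v$. The $f_v$ are nonzero and pairwise distinct by reflexivity and antisymmetry. So they are all the $2^d-1$ nonzero functionals.

\item For $Y\subseteq C$, the inclusion $[x]_i\subseteq Y^{\triangle}$ says that every functional vanishing on $\{[y]_i:y\in Y\}$ vanishes on $[x]_i$. This means that $[x]_i$ lies in the span of these vectors. Hence $A\mapsto\{B\in V:B\subseteq A\}$ is an isomorphism from $L(C)$ onto the subspace lattice of $V$, under which the sets $[x]_i$ correspond to the atoms.

\item Since $f_v\neq 0$, each point $v$ has $2^{d-1}-1$ predecessors. For $d=1$ and $d=2$ this gives $C\cong P_1$ and $C\cong P_3$.

\item Let $d=3$. The three successors of $v$ correspond to the nonzero vectors of $\ker f_v$. Each of these vectors is the sum of the other two, so each of the three points has a predecessor among the other two. Hence \emph{the successors of any point form a $3$-cycle}. Two distinct kernels meet in dimension one, so \emph{two distinct points have exactly one common successor}.

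\item Label the points by residues modulo $7$ as follows. Call one point $0$, and label its successors by $Q=\{1,2,4\}$ so that $a\to 2a$ for $a\in Q$. Let $N$ be the set of predecessors of $0$. The predecessors of $a\in Q$ are $0$, $4a$ and exactly one point of $N$, which is labelled $-a$. Each point of $N$ has exactly one successor in $Q$, so it receives exactly one label.

\item The successors of $a\in Q$ are now $2a$, $-2a$ and $-4a$. They form a $3$-cycle and $-2a\to 2a\to -4a$, so $-4a\to -2a$. The $21$ arcs are therefore
\begin{gather*}
0\to a,\quad -a\to 0,\quad a\to 2a,\quad -a\to a,\\
a\to -2a,\quad a\to -4a,\quad -4a\to -2a \qquad (a\in Q).
\end{gather*}
In every case the head minus the tail lies in $Q$. Hence $C\cong P_7$.
\end{itemize}
\end{proof}

\subsection{Paley Partitions}

\begin{definition}
Let $S$ be partitioned into blocks, and let $C(x)$ denote the block of $x$. The partition is a \emph{Paley partition} if every block is isomorphic to $P_1$, $P_3$ or $P_7$, and for all $x,y\in S$
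\begin{align}
Rxy &\longrightarrow (\exists y'\in C(y))\ \ y\in[y']_i\subseteq[x]_i \tag{tr1}\\
Rxy &\longrightarrow (\exists x'\in C(x))\ \ x\in[x']\subseteq[y]. \tag{tr2}
\end{align}
All neighborhoods here are taken in $S$.
\end{definition}

\begin{remark}\label{single}
If $x$ and $y$ lie in the same block, then both conditions hold with $y'=x$ and $x'=y$. So only arcs between different blocks need to be checked. For the partition into singletons, each of the two conditions is transitivity of $R$.
\end{remark}

\begin{theorem}\label{suff}
Suppose that $S$ has a Paley partition. Then all of the following hold.
\begin{description}
\item[a] The map $A\mapsto(A\cap C)_C$, where $C$ ranges over the blocks, is an isomorphism from $L(S)$ onto a complete subdirect product of the lattices $L(C)$.
\item[b] All arcs between two given distinct blocks have the same direction.
\item[c] Two points $x,y$ lie in the same block if and only if $x\sim y$. So the partition is unique.
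\end{description}
\end{theorem}

\begin{proof}
For a block $C$ and $z\in C$, put $e_z=j_z\cap C$. These sets are the atoms of $L(C)$, and $L(C)$ consists of their unions.
\begin{description}
\item[a] The map is injective and preserves unions. Fix a block $C$, and let $A\in L(S)$.
\begin{itemize}
\item If $y\in A\cap C$, then $y\in j_x\subseteq A$ for some $x$, and (tr1) gives $y'\in C$ with $y\in e_{y'}\subseteq A\cap C$. So $A\cap C\in L(C)$. Every member of $L(C)$ arises in this way, from a set $Y^{\triangle}$ with $Y\subseteq C$.
\item For $z\in C$, the inclusion $e_z\subseteq A$ implies $j_z\subseteq A$. To see this, let $y\in j_z$. By (tr2) there is $z'\in C$ with $z\in[z']\subseteq[y]$. Then $z'\in e_z\subseteq A$, so $z'\in j_u\subseteq A$ for some $u$. Now $u\in[z']\subseteq[y]$, whence $y\in j_u\subseteq A$.
\item Let $(A_k)$ be any family in $L(S)$. By the previous step, $e_z\subseteq\bigwedge A_k$ if and only if $j_z\leq A_k$ for all $k$, and this holds if and only if $e_z\subseteq A_k\cap C$ for all $k$. So $(\bigwedge A_k)\cap C$ is the meet of the sets $A_k\cap C$ in $L(C)$.
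\end{itemize}
\item[b] By (tr1) and (tr2), a set $[u]_i$ or $[u]$ that meets a block contains more than half of it. Suppose that $Rxy$ and $Ry_1x_1$, where $x,x_1\in C$ and $y,y_1\in D$ for distinct blocks $C,D$. Both $[y]$ and $[y_1]_i$ meet $C$, so they share a point $u\in C$. Then both $[u]_i$ and $[u]$ meet $D$, so they share a point of $D$. This contradicts antisymmetry.
\item[c] Let $Txy$, and take $y'$ as in (tr1). Since $y\in j_{y'}\leq j_x$ and $y\notin j_x^-$, it follows that $y'=x$. So $x\in C(y)$. Conversely, let $x,y\in C$, with $Rxy$ say. The set $j_x^-\cap C$ belongs to $L(C)$ and is properly contained in the atom $e_x$. So it is empty, and $Txy$.
\end{description}
\end{proof}

\section{Illustrative Examples}

\subsection{The Blocks Need Not Be Ordered}

Let $H$ be any parthood space. On $H\times\mathbb{Z}_3$, make each set $\{k\}\times\mathbb{Z}_3$ a copy of $P_3$. For every arc $k\to l$ of $H$, add the four arcs
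\[(k,a)\to(l,b),\qquad a\in\{1,2\},\ b\in\{0,1\}.\]
In the resulting parthood space, $[(l,0)]_i=\{(l,0),(l,1)\}$ and $[(k,2)]=\{(k,1),(k,2)\}$. So the added arcs satisfy (tr1) with $y'=(l,0)$ and (tr2) with $x'=(k,2)$, and the lattice is modular by Theorem~\ref{suff}. Thus the relation induced on the blocks can be any reflexive antisymmetric relation. Adjoining a common successor of all points, as a new block, makes the example up-directed.

\subsection{Both Transitivity Conditions Are Needed}\label{semi}

Add to $P_3$ a point $p$ and the single arc $0\to p$. With braces omitted, the lattice consists of $\emptyset$, the atoms $p$, $12$, $02$, the coatoms $01p$, $12p$, $02p$, $012$, and $S$. Any two distinct atoms have a coatom as their join, so the lattice is upper semimodular. It is not modular, because $p\leq 01p$ and
\[(p\vee 012)\wedge 01p=01p,\qquad p\vee(012\wedge 01p)=p.\]
The partition into $\{0,1,2\}$ and $\{p\}$ satisfies (tr1) but not (tr2). In the converse space the two conditions change roles.

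\subsection{Reflexivity and Antisymmetry Are Needed}

On $\mathbb{Z}_4$, let $Rxy$ mean that $y\neq x-1$. This relation is reflexive, and its lattice is $M_4$, the lattice of length two with four atoms. This lattice is modular and simple, so it is not a subdirect product of lattices $G_d$.

Next let $K$ be any complete lattice. On $K\times\{0,1\}$, relate $(a,0)$ to $(b,1)$ when $a\not\leq b$, and relate no other pairs. This relation is antisymmetric, and $a\mapsto[(a,0)]_i$ is an isomorphism from $K$ onto its lattice. So antisymmetry alone imposes no restriction on the lattice.

\section{Modularity of the Lattice of Local Approximations}

The converse of Theorem~\ref{suff} is proved in this section. In Propositions~\ref{tight}--\ref{equiv}, \emph{$S$ is a parthood space and $L(S)$ is modular}. The lattice of the converse space is then modular as well.

\subsection{Tight Pairs and Lines}

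\begin{proposition}\label{tight}
The following hold for $x,y\in S$ and $A\in L(S)$.
\begin{description}
\item[t1] If $Rxy$, then $Txy$ is equivalent to $j_x\leq m_y^+$, and so to $j_x\vee m_y=m_y^+$.
\item[t2] If $y\in A$, then there is a point $z$ with $Tzy$ and $j_z\leq A$.
\item[t3] If $j_x\leq j_x^-\vee A$, then $j_x\leq A$.
\item[t4] The tight pairs of the converse space are the reverses of the tight pairs of $S$.
\end{description}
\end{proposition}

\begin{proof}
\begin{description}
\item[t1] The intervals $[j_x\wedge m_y,j_x]$ and $[m_y,j_x\vee m_y]$ are isomorphic, and they are nontrivial because $j_x\not\leq m_y$. The first has exactly two elements if and only if $j_x^-\leq m_y$. The second has exactly two elements if and only if $j_x\leq m_y^+$.
\item[t2] Since $A\not\leq m_y$, one has $m_y^+\leq m_y\vee A$. By modularity, $m_y^+=m_y\vee(A\wedge m_y^+)$. Joins are unions, so $y\in A\wedge m_y^+$. Choose $z$ with $y\in j_z\leq A\wedge m_y^+$, and apply (t1).
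\item[t3] By modularity, $j_x=(j_x^-\vee A)\wedge j_x=j_x^-\vee(A\wedge j_x)$. So $A\wedge j_x$ is not strictly below $j_x$.
\item[t4] By Proposition~\ref{irr}(c), the pair $(y,x)$ is tight in the converse space if and only if $Rxy$ and $\delta(m_y^+)\subseteq\delta(j_x)$. By (t1), this is equivalent to $Txy$.
\end{description}
\end{proof}

Property (t2) supplies the minimal neighborhoods for which a chain condition would otherwise be needed.

\begin{definition}
A \emph{line} is a set $\{x,y,z\}$ of three distinct points such that
\[j_x\vee j_y=j_x\vee j_z=j_y\vee j_z.\]
Equivalently, no point of $S$ lies in exactly one of $j_x$, $j_y$ and $j_z$.
\end{definition}

\begin{proposition}\label{lines}
All of the following hold.
\begin{description}
\item[l1] Every line is a $3$-cycle whose arcs are tight.
\item[l2] Two distinct points lie on at most one line.
\item[l3] If $x\neq y$, $Txv$ and $Tyv$, then there is a line $\{x,y,z\}$ with $\neg Rzv$. The point $v$ is allowed to be $x$ or $y$.
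\end{description}
\end{proposition}

\begin{proof}
\begin{description}
\item[l1] Each point of a line lies in its own inverse neighborhood, and so has a predecessor on the line. By antisymmetry the line is a $3$-cycle, say $x\to y\to z\to x$. As $\neg Ryx$, one has $j_y\leq m_x$. Therefore $j_z\leq j_x\vee j_y\leq m_x^+$, and $Tzx$ by (t1). The other two arcs are tight by cyclic symmetry.

\item[l2] Let $\{x,y,z\}$ and $\{x,y,w\}$ be lines, with $x\to y$ say. By (l1), $y\to w\to x$. So $w\in j_y\subseteq j_x\cup j_z$ and $w\notin j_x$, which gives $Rzw$. Symmetrically $Rwz$, and so $z=w$.

\item[l3] By antisymmetry it may be assumed that $\neg Ryx$. Put $t=j_x\vee j_y$ and $s=t\wedge m_v$.
\begin{itemize}
\item By (t1), $j_x\vee m_v=j_y\vee m_v=m_v^+\geq t$. Modularity and $Tyv$ give
\begin{equation}\label{eqs}
j_x\vee s=j_y\vee s=t,\qquad j_y\wedge s=j_y\wedge m_v=j_y^-.
\end{equation}
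\item Since $x\in t=j_y\cup s$ and $x\notin j_y$, the point $x$ lies in $s$. By (t2) there is $z$ with $Tzx$ and $j_z\leq s$. Then $\neg Rzv$, so $z$ differs from $x$ and $y$.
\item From $j_y\leq m_x$ it follows that $t\leq m_x^+$, and by modularity that $m_x\wedge t=j_y\vee j_x^-$. Also $j_z\vee m_x=m_x^+$ by (t1). Hence
\[t=(j_z\vee m_x)\wedge t=j_z\vee(m_x\wedge t)=j_z\vee j_y\vee j_x^-.\]
By (t3), $j_x\leq j_z\vee j_y$. So $t=j_z\vee j_y$.
\item Modularity and (\ref{eqs}) now give $s=(j_z\vee j_y)\wedge s=j_z\vee j_y^-$. Hence $t=j_x\vee s=j_x\vee j_z\vee j_y^-$, and $t=j_x\vee j_z$ by (t3).
\end{itemize}
So $\{x,y,z\}$ is a line.
\end{description}
\end{proof}

\begin{proposition}\label{equiv}
The relation $\sim$ is an equivalence. Each of its classes is a total parthood space on which $R$ and $T$ coincide.
\end{proposition}

\begin{proof}
Reflexivity and symmetry are clear. By (l3) and (l1),
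\begin{equation}
Tac\ \&\ Tbc\longrightarrow a\sim b. \tag{in}
\end{equation}
Applying this to the converse space, and using (t4), gives
\begin{equation}
Tca\ \&\ Tcb\longrightarrow a\sim b. \tag{out}
\end{equation}
For transitivity it therefore remains to prove $x\sim v$ when $Txy$, $Tyv$ and $x\neq y$.
\begin{itemize}
\item Since $Txy$ and $Tyy$, there is a line $\{x,y,w\}$ by (l3). By (l1), $Tyw$ and $Twx$.
\item From $Tyw$, $Tyv$ and (out), it follows that $w\sim v$.
\item If $Twv$, then $Twx$ and (out) give $x\sim v$.
\item Otherwise $Tvw$ and $v\neq w$, so that $j_w\leq m_v$. Since $v\in j_y\subseteq j_x\cup j_w$, this yields $Rxv$. Moreover $j_x\leq j_y\vee j_w\leq m_v^+$, by (t1) applied to $Tyv$. So $Txv$, again by (t1).
\end{itemize}
Two distinct points of a class are joined by a tight arc, and antisymmetry excludes the reverse arc. This proves the second assertion.
\end{proof}

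\subsection{The Classification}

\begin{theorem}\label{main}
Let $R$ be a reflexive antisymmetric relation on a nonempty set $S$ of any cardinality. Then the following are equivalent.
\begin{description}
\item[i] The lattice $\wp(S)^{\triangle}$ is modular.
\item[ii] $S$ has a Paley partition.
\item[iii] The lattice $\wp(S)^{\triangle}$ is isomorphic to a complete subdirect product of lattices each of which is $G_1$, $G_2$ or $G_3$.
\end{description}
In this case the Paley partition is unique, and its blocks are the classes of $\sim$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Partition $S$ into the classes of $\sim$, and let $C$ be a class.
\begin{itemize}
\item Let $x,y\in C$ be distinct, with $Txy$ say. By (l3) with $v=y$ there is a line $\{x,y,z\}$, and $z\in C$ by (l1).
\item No point $v\in C$ lies in all three of $j_x$, $j_y$ and $j_z$. For if $v\in j_x\cap j_y$, then $Txv$ and $Tyv$ by Proposition~\ref{equiv}. So (l3) provides a line through $x$ and $y$ whose third point is not related to $v$. By (l2), that point is $z$.
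\item By the definition of a line, no point lies in exactly one of the three sets. Therefore
\[(j_x\cap C)\oplus(j_y\cap C)=j_z\cap C.\]
So Proposition~\ref{three} applies to the total space $C$, which is thus isomorphic to $P_1$, $P_3$ or $P_7$.
\item If $Rxy$, then (t2) with $A=j_x$ gives $y'$ with $Ty'y$ and $j_{y'}\leq j_x$. This is (tr1). The converse space has the same classes by (t4), and (tr1) for it is (tr2) for $S$.
\end{itemize}

(ii) $\Rightarrow$ (iii). This follows from Theorem~\ref{suff}(a) and Proposition~\ref{three}.

(iii) $\Rightarrow$ (i). Subspace lattices are modular, and modularity passes to products and sublattices.

The last assertion is Theorem~\ref{suff}(c).
\end{proof}

\section{Representation and Consequences}

\subsection{The Lattices That Occur}

The lattices of up-sets of partially ordered sets are, up to isomorphism, the complete subdirect products of two-element chains. The modular counterpart of this fact is proved next.

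\begin{definition}
A complete subdirect product $K$ of lattices $K_k$, $k\in I$, is \emph{separated} if for all distinct $k,l\in I$ there is $a\in K$ with $(a_k,a_l)=(1,0)$ or $(a_k,a_l)=(0,1)$. It has \emph{intersecting supports} if for all nonzero $a,b\in K$ there is $k\in I$ with $a_k\neq 0$ and $b_k\neq 0$.
\end{definition}

\begin{theorem}\label{rep}
For a complete lattice $K$ with at least two elements, the following are equivalent.
\begin{description}
\item[i] $K$ is modular, and $K\cong\wp(S)^{\triangle}$ for some parthood space $S$.
\item[ii] $K$ is isomorphic to a separated complete subdirect product of lattices each of which is $G_1$, $G_2$ or $G_3$.
\end{description}
The equivalence remains true if $S$ is required to be up-directed and the subdirect product is required to have intersecting supports.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Take the Paley partition of $S$ and the representation in Theorem~\ref{suff}(a).
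\begin{itemize}
\item By Theorem~\ref{suff}(b), two distinct blocks can be named $C$ and $D$ so that no arc leads from $C$ to $D$. Then $C^{\triangle}\cap C=C$ and $C^{\triangle}\cap D=\emptyset$. So the product is separated.
\item If $S$ is up-directed, then any two nonempty members of $L(S)$ share a point, and both are nonzero on the block of that point.
\end{itemize}

(ii) $\Rightarrow$ (i). The lattice $K$ is modular. Write its factors as $L(C_k)$, where the $C_k$ are pairwise disjoint copies of Paley spaces, and let $S=\bigcup C_k$. Identify $a\in K$ with the subset $\bigcup a_k$ of $S$. Joins in $K$ are then unions.
\begin{itemize}
\item For $x\in C_k$, let $e_x$ be the inverse neighborhood of $x$ in $C_k$, and put
\[p_x=\bigwedge\{a\in K:a_k=e_x\}.\]
The family is nonempty, so $(p_x)_k=e_x$. If $a\in K$ and $e_x\subseteq a$, then $(a\wedge p_x)_k=e_x$, and so $p_x\leq a$.
\item Define $Rxy$ to mean $y\in p_x$. On each $C_k$ this is the given relation, so $R$ is reflexive.
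\item Each $a\in K$ is the union of the sets $e_x$ that it contains, and hence of the sets $p_x$ that it contains. As $K$ is closed under unions, $K=\wp(S)^{\triangle}$.
\item If $(a_k,a_l)=(1,0)$, then $p_x\leq a$ for every $x\in C_k$, so no arc leads from $C_k$ to $C_l$. Since $K$ is separated, $R$ is antisymmetric.
\item If $K$ has intersecting supports, then for any $x,y$ both $p_x$ and $p_y$ are nonzero on some $C_k$. Each contains more than half of $C_k$, so they intersect. Thus $S$ is up-directed.
\end{itemize}
\end{proof}

\subsection{Distributive Laws and Identities}

\begin{corollary}\label{cd}
Let $S$ be a parthood space, and let $d\in\{1,2,3\}$. Then $\wp(S)^{\triangle}$ is modular and satisfies \textup{(CD$_d$)} if and only if $S$ has a Paley partition whose blocks have at most $2^d-1$ points. In particular, if $\wp(S)^{\triangle}$ is modular, then it satisfies \textup{(CD$_3$)}.
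\end{corollary}

\begin{proof}
Use Theorems~\ref{main} and~\ref{suff}(a). A block with $2^e-1$ points contributes the factor $G_e$, which satisfies (CD$_d$) exactly when $e\leq d$.
\end{proof}

The case $d=1$ gives the theorem of \cite{mr}, in the following extended form.

\begin{corollary}\label{dist}
For a parthood space $S$, the following are equivalent.
\begin{description}
\item[i] $R$ is transitive.
\item[ii] $\wp(S)^{\triangle}$ is completely distributive.
\item[iii] $\wp(S)^{\triangle}$ is distributive.
\item[iv] $\wp(S)^{\triangle}$ is modular and $S$ has no $3$-cycle.
\end{description}
The same holds with $\wp(S)^{\blacktriangle}$ in place of $\wp(S)^{\triangle}$.
\end{corollary}

\begin{proof}
By Remark~\ref{single}, (i) says that the singletons form a Paley partition. So (i) implies (ii) by Corollary~\ref{cd}, and (ii) implies (iii). A partial order has no $3$-cycle, so (i) also implies (iv).

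Under (iii) or (iv), the space has a Paley partition. A block with more than one point would contain a $3$-cycle, and would yield a nondistributive homomorphic image of $\wp(S)^{\triangle}$. So all blocks are singletons, and (i) holds. For the last assertion, pass to the converse space.
\end{proof}

\begin{corollary}
Let $S$ be a parthood space such that $\wp(S)^{\triangle}$ is modular. Then $\wp(S)^{\triangle}$ generates the same variety as $G_d$, where $2^d-1\in\{1,3,7\}$ is the largest size of a block. If $\wp(S)^{\triangle}$ is subdirectly irreducible, then $S$ is isomorphic to $P_1$, $P_3$ or $P_7$.
\end{corollary}

\begin{proof}
Since $G_e$ embeds in $G_d$ for $e\leq d$, the lattice $L(S)$ embeds in a power of $G_d$. It also maps onto $G_d$. If $L(S)$ is subdirectly irreducible, then one of the projections $L(S)\to L(C)$ is an isomorphism. Counting completely join-irreducible elements gives $|S|=|C|$, so $S=C$.
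\end{proof}

\subsection{Total Relations and Rough Sets}

\begin{corollary}
For a total parthood space $S$, the lattice $\wp(S)^{\triangle}$ is modular if and only if $S$ is the disjoint union of a linearly ordered family of copies of $P_1$, $P_3$ and $P_7$, with an arc from every point of each copy to every point of each later copy.
\end{corollary}

\begin{proof}
In such a union, arcs between different copies satisfy (tr1) and (tr2) with $y'=y$ and $x'=x$. So the lattice is modular.

Conversely, take a Paley partition of $S$. By totality and Theorem~\ref{suff}(b), for any two blocks all possible arcs in one direction are present. Suppose that they lead from $C$ to $D$ and from $D$ to $E$. For $x\in C$, condition (tr1) gives $y'\in D$ with $E\subseteq[y']_i\subseteq[x]_i$. So the blocks are linearly ordered.
\end{proof}

Let $RS=\{(X^{c\blacktriangle c},X^{\blacktriangle}):X\subseteq S\}$ be the set of rough sets, ordered coordinatewise, and let $\mathrm{DM}(RS)$ be its Dedekind--MacNeille completion. By \cite[Proposition 2.4]{jr24}, for every binary relation $\mathrm{DM}(RS)$ is a complete subdirect product of the lattice $\{X^{c\blacktriangle c}:X\subseteq S\}$ of lower approximations and the lattice $\wp(S)^{\blacktriangle}$.

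\begin{corollary}
For a parthood space $S$, the lattice $\mathrm{DM}(RS)$ is modular if and only if $S$ has a Paley partition. It is then isomorphic to a complete subdirect product of lattices each of which is $G_1$, $G_2$ or $G_3$.
\end{corollary}

\begin{proof}
The second factor is dually isomorphic to $L(S)$. By complementation, the first is isomorphic to $L(S)$. Modularity and the lattices $G_d$ are self-dual, so both assertions follow from Theorem~\ref{main}.
\end{proof}

\section{Further Directions and Remarks}

For reflexive antisymmetric relations on arbitrary nonempty sets,
\begin{itemize}
\item modularity of the lattice of local upper approximations has been shown to be equivalent to the existence of a Paley partition,
\item the modular lattices that arise have been determined, with and without up-directedness, and
\item each of these lattices has been shown to satisfy (CD$_3$) and to generate one of three varieties.
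\end{itemize}

The example in Section~\ref{semi} shows that modularity cannot be replaced by upper semimodularity in Theorem~\ref{main}, even on four points. The classification of parthood spaces with a semimodular lattice is not attempted here. It would also be of interest to know for which spaces with a Paley partition the ordered set $RS$ is already a lattice.

\end{document}
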